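# Positivity of Population Wasserstein Barycenters and a Logarithmic Threshold for the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the fixed-support Wasserstein barycenter of strictly positive measures can be chosen strictly positive. For metric costs this happens exactly when the metric satisfies Frostman's maximum principle, a condition that we show how to test in polynomial time. For a general symmetric cost, the same principle for its shortest-path metric is necessary. We deduce a dimension threshold resembling Pólya's theorem on random walks. On a grid, a cost that preserves positivity can grow linearly in dimension one, logarithmically but no faster in dimension two, and cannot tend to infinity in higher dimensions. For the squared Euclidean cost on square images with $n$ pixels, the smallest possible support of a barycenter of positive images has size of order $\sqrt n$.

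---

This paper concerns the zero coordinates of a population Wasserstein barycenter. Given a random probability vector $\xi\in\Delta^n$ and a cost matrix $C$, a barycenter minimizes the expected transportation cost $\mathbb E\,\mathcal W(r,\xi)$ over $r\in\Delta^n$. Tiapkin, Gasnikov and Dvurechensky [13] rewrite this as a saddle-point problem and bound its dual variables under the assumption that a positive barycenter exists. They state in their Section 2.1 that the assumption holds whenever the input measures are positive, and they arrange the latter by padding the inputs with a small constant.

That statement is false in general. Four images that are uniform to within one percent can have a unique barycenter with an empty pixel (Proposition 3). The dual bound of [13] survives (Remark 1), but the statement is true for some costs, and it is not obvious for which.

Earlier work mostly concerns upper bounds. For the quadratic cost, density bounds pass from the data to the barycenter [1] and to its regularized versions [8, 14]. Free-support barycenters of grid measures can be chosen sparse in a refined grid [4], which says nothing about the original grid. The closest work is that of Carlier, Chenchene and Eichinger [7] on $\mathcal W_1$-barycenters. They prove that on the real line some barycenter inherits a common upper bound on the densities, and show by an example that this fails in higher dimensions. We know of no criterion for general ground costs, for either upper or lower bounds.

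We therefore study the following question. *For which cost matrices does every population of positive measures have a positive barycenter?*

For metric costs we give a complete answer (Theorem 2). It suffices to look at Dirac measures: every weighted family of points must have a median among its own members. Under this condition, arbitrary coordinate-wise bounds pass from the data to a barycenter. For other costs the condition, applied to the shortest-path metric, remains necessary (Theorem 1). Our test for the condition produces a Markov chain, which bounds the diameter of the metric by an effective resistance (Theorems 3 and 4). This gives the sharp growth threshold on grids, with no assumption of translation invariance (Theorem 5). Finally, we measure how badly positivity fails for the quadratic cost used in the experiments of [13] (Theorem 6).

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\Delta^n$ for the probability simplex, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. Vector inequalities and the positive and negative parts $x_\pm$ are coordinate-wise. The Euclidean norm is $|\cdot|$. A contraction is a linear map of norm at most one.

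## 1 Preliminaries

### 1.1 Background on optimal transport

**Costs and barycenters.** Throughout, $C$ is symmetric, zero on the diagonal and positive elsewhere. This includes all powers of metrics. Let $\mathcal W(r,c)$ be the least $C$-cost of a transport plan from $r$ to $c$. A *population* is a random vector $\xi\in\Delta^n$, and its *barycenters* are the minimizers of
$$F(r)=\mathbb E\,\mathcal W(r,\xi),\qquad r\in\Delta^n .$$
A population is *positive* if $\xi\ge\delta\mathbf 1$ almost surely for some $\delta>0$. We say that $C$ *preserves positivity* if every positive population has at least one barycenter $r>0$.

**Dual variables.** Suppose that $\lambda_i+\mu_j\le C_{ij}$ for all $i,j$, with equality on the support of a plan from $r^0$ to $c$. Weak duality gives
$$\mathcal W(r,c)-\mathcal W(r^0,c)\ge\langle\lambda,r-r^0\rangle\qquad\text{for all } r\in\Delta^n. \tag{1}$$

*Remark 1.* In any optimal dual pair, $\mu_j$ can be replaced by $\min_i(C_{ij}-\lambda_i)$, whose oscillation is at most $\|C\|_\infty$. This standard argument gives the dual bound of [13] without positivity.

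**Transport norm.** The *path metric* $d$ of $C$ is the shortest-path distance in the complete graph with edge lengths $C_{ij}$. Thus $d\le C$, with equality when $C$ is a metric.

For nonempty $S\subset[n]$, let $X_S$ be the space of zero-sum vectors supported in $S$. For $x\in X_S$, let $\|x\|$ be the least $d$-cost of moving $x_+$ to $x_-$. By Kantorovich–Rubinstein duality, $\|x\|$ is the maximum of $\langle g,x\rangle$ over functions $g$ on $S$ that are 1-Lipschitz for $d$. The unit ball of $X_S$ is the convex hull of $0$ and the *molecules* $(e_i-e_j)/d_{ij}$, where $i\ne j$ lie in $S$; see [3].

### 1.2 Potentials and sweeps

For $\nu\in\Delta^n$ put $U^\nu(i)=\sum_j\nu_jd_{ij}$. We call $d$ a *Frostman metric* if every $U^\nu$ attains its minimum on the support of $\nu$. This is Frostman's maximum principle [10] for the kernel $-d$.

For example, the distance on a finite subset of the line is Frostman, and so are its powers with exponent in $(0,1)$. Indeed, $U^\nu$ is then concave between consecutive support points and monotone outside them. The star with three unit edges is not Frostman, as the uniform measure on its leaves shows.

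Let $S\neq\emptyset$ and $o\notin S$. A *sweep of $o$ onto $S$* is a real vector $a$ supported in $S$ such that
$$\sum_ka_k=1,\qquad \|a-e_j\|\le d_{oj}\quad\text{for all }j\in S.$$
For $a\ge0$ the inequalities read $\sum_ka_kd_{kj}\le d_{oj}$. Part (i) below is a version of the classical duality between maximum principles and balayage [9, 10].

**Proposition 1.**

(i) *The metric $d$ is Frostman if and only if every pair $(o,S)$ has a non-negative sweep.*

(ii) *Let $a$ be a sweep of $o$ onto $S$. If $x\in X_{[n]}$ has $x_o\le-t<0$ and all its positive coordinates lie in $S$, then $\|x+t(e_o-a)\|\le\|x\|$.*

(iii) *If every pair $(o,S)$ has a sweep, then $d$ is Frostman.*

*Proof.* (i) Let $a$ and $\nu$ range over probability vectors on $S$. By the minimax theorem,
$$\min_a\max_{j\in S}\Big(\sum_ka_kd_{kj}-d_{oj}\Big)=\max_\nu\Big(\min_{k\in S}U^\nu(k)-U^\nu(o)\Big).$$
The right side is non-positive for all $(o,S)$ exactly when $d$ is Frostman.

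(ii) An optimal plan from $x_+$ to $x_-$ brings mass at least $t$ from $S$ to $o$. Cancel amounts $t\nu_j$ of the shipments $j\to o$, where $\nu$ is a probability vector on $S$. This shows that
$$\Big\|x-t\sum_j\nu_j(e_j-e_o)\Big\|\le\|x\|-t\sum_j\nu_jd_{oj}.$$
Now add the vector $t\sum_j\nu_j(e_j-a)$, whose norm is at most $t\sum_j\nu_jd_{oj}$.

(iii) In the compact set of sweeps of $o$ onto $S$, choose $a$ with the least negative mass. Suppose that $a_k<0$, and let $a'$ be a sweep of $k$ onto $\{i:a_i>0\}$. Apply (ii) to each $x=a-e_j$ with $j\in S$. For small $t>0$, it shows that $a+t(e_k-a')$ is again a sweep of $o$ onto $S$. This sweep has smaller negative mass, a contradiction. So $a\ge0$, and (i) applies. ∎

## 2 Characterization of positivity

### 2.1 General costs

**Theorem 1.** *Suppose that the path metric of $C$ is not Frostman. Then there are a nonempty set $H\subset[n]$ and a population of at most $n-1$ positive measures all of whose barycenters vanish on $H$.*

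*Remark 2.* The converse fails for non-metric costs. Take the squared distance on $\{-10,0,1,2,10\}$, whose path metric embeds in the line. Take two equally likely positive measures, one with more than half of its mass at $-10$ and the other with more than half at $10$. The average of their quantile functions never lies in $(0,5)$. The quantile function of a barycenter is this average rounded to a nearest admissible point, so no barycenter charges the point $1$.

The main step is to locate $H$. Call a set $H$ a *module* if $d_{oj}=d_{o'j}$ for all $o,o'\in H$ and $j\notin H$.

**Proposition 2.** *If $d$ is not Frostman, there is a nonempty module $H\ne[n]$ whose points have no sweep onto $[n]\setminus H$.*

*Proof.* Call a nonempty set $S$ *complemented* if some contraction $\Pi:X_{[n]}\to X_S$ is the identity on $X_S$. In that case $e_j+\Pi(e_o-e_j)$ does not depend on $j\in S$ and is a sweep of $o$ onto $S$. So by Proposition 1(iii), some nonempty set is not complemented.

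Let $S$ be a maximal such set, and put $H=[n]\setminus S\ne\emptyset$. For $o\in H$, the set $S_o=S\cup\{o\}$ is complemented, by a map $\Pi_o$. Composition with $\Pi_o$ shows that
$$\text{no contraction }X_{S_o}\to X_S\text{ is the identity on }X_S. \tag{2}$$
In particular, $o$ has no sweep $a$ onto $S$. Otherwise the map $x\mapsto x-x_o(e_o-a)$ would send all molecules of $X_{S_o}$ into the unit ball, contrary to (2). It remains to show that $H$ is a module.

First, a contraction $\Phi$ of $X_{S_o}$ into itself that fixes $X_S$ pointwise must be the identity. Otherwise its fixed space is exactly the hyperplane $X_S$. The averages $\frac1m\sum_{i<m}\Phi^i$ then converge to a contractive projection onto $X_S$, contrary to (2).

For $o,o'\in H$, apply this to $\Pi_o\Pi_{o'}$ on $X_{S_o}$ and to $\Pi_{o'}\Pi_o$ on $X_{S_{o'}}$. It follows that $\Pi_o$ maps $X_{S_{o'}}$ isometrically onto $X_{S_o}$. Since it fixes $X_S$, there are $\alpha\ne0$ and a vector $w$ supported in $S$ with
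$$\Pi_o(e_{o'}-e_j)=\alpha e_o+w-e_j\qquad\text{for all }j\in S. \tag{3}$$

As in [3], we identify the isometry by its action on vertices. Let $N$ be the set of $j\in S$ for which $(e_{o'}-e_j)/d_{o'j}$ is a vertex of the unit ball of $X_{S_{o'}}$. Suppose that $N\subset\{j,k\}$ for some $j,k\in S$, possibly equal. The vector
$$a=\frac{d_{o'k}\,e_j+d_{o'j}\,e_k}{d_{o'j}+d_{o'k}}$$
satisfies $\|a-e_j\|\le d_{o'j}$ and $\|a-e_k\|\le d_{o'k}$, by the triangle inequality. Then $x\mapsto x-x_{o'}(e_{o'}-a)$ sends every vertex into the unit ball, contrary to (2). So $N$ has at least three elements.

For $j\in N$, the vector (3) is a multiple of a vertex and hence of a molecule. Thus $w-e_j=-\alpha e_{\sigma(j)}$ for some $\sigma(j)\in S$. In particular, $w$ has at most two nonzero coordinates, so $w_j=0$ for some $j\in N$. For this $j$ we must have $\sigma(j)=j$, $\alpha=1$ and $w=0$. Taking norms in (3) now gives $d_{o'j}=d_{oj}$ for all $j\in S$. ∎

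*Proof of Theorem 1.* Take $H$ from Proposition 2. Put $S=[n]\setminus H$ and $h_j=d_{oj}$ for $o\in H$ and $j\in S$. Let $\mathcal G\subset\mathbb R^S$ be the convex hull of all functions $g-h_j$, where $j\in S$ and $g$ is 1-Lipschitz with $g(j)=0$. This set is compact. For every $a\in\mathbb R^S$ of total mass one,
$$\max_{g\in\mathcal G}\langle g,a\rangle=\max_{j\in S}\big(\|a-e_j\|-h_j\big)>0 .$$
This function of $a$ is coercive, so its minimum $\eta$ is positive. By the minimax theorem, some $g\in\mathcal G$ has $\inf_a\langle g,a\rangle=\eta$. Since $a$ may have either sign, $g$ is the constant $\eta$. Hence there are probability weights $\nu_j$ and 1-Lipschitz functions $g_j$ with $g_j(j)=0$ such that
$$\sum_{j\in S}\nu_jg_j=\eta+\sum_{j\in S}\nu_jh_j\qquad\text{on }S. \tag{4}$$

Extend $g_j$ to $[n]$ by McShane's formula. On $H$ the extension is the constant
$$\min_{k\in S}\big(g_j(k)+h_k\big)\le h_j. \tag{5}$$
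Let $k_j$ be a minimizer in (5) with the least $h_k$. We claim that $C_{ok_j}=h_{k_j}$ for all $o\in H$. Otherwise a shortest path from $o$ to $k_j$ has an interior point $i$, and $h_{k_j}=d_{oi}+d_{ik_j}$. This is impossible for $i\in H$, because then $d_{ik_j}=h_{k_j}$. For $i\in S$ it gives $h_i<h_{k_j}$ and $g_j(i)+h_i\le g_j(k_j)+h_{k_j}$, contrary to the choice of $k_j$.

Let $r^0$ be uniform on $S$. Obtain $c_j>0$ from $r^0$ by spreading half of the mass at $k_j$ evenly over $H$. The dual pair $(-g_j,g_j)$ is feasible because $d\le C$, and it is tight on this plan by the claim. Let $\xi=c_j$ with probability $\nu_j$. By (1), (4) and (5),
$$F(r)-F(r^0)\ge\Big\langle\sum_j\nu_jg_j,\;r^0-r\Big\rangle\ge\eta\sum_{o\in H}r_o .$$
So every barycenter vanishes on $H$. ∎

### 2.2 Metric costs

**Theorem 2.** *Let $C=d$ be a metric. The following are equivalent.*

(a) *$C$ preserves positivity.*

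(b) *For all $b^-,b^+\in\mathbb R^n$, every population with $b^-\le\xi\le b^+$ almost surely has a barycenter with $b^-\le r\le b^+$.*

(c) *$d$ is Frostman.*

(d) *Every 1-Lipschitz map from a subset of $([n],d)$ into a normed space has a 1-Lipschitz extension to $[n]$.*

*Remark 3.* Condition (d) says that the simultaneous extension constant of Brudnyi and Brudnyi [6] equals one. Its relation to projections onto the spaces $X_S$ is known [5, 6]. The new point is the equivalence with properties of barycenters.

*Proof.* The implication (b)⇒(a) is immediate, and (a)⇒(c) is Theorem 1.

(c)⇒(b). We may assume that $b^-\ge0$. Choose a barycenter $r$ that minimizes the violation
$$V(r)=\sum_i\big[(b_i^--r_i)_++(r_i-b_i^+)_+\big].$$
Suppose that $r_o<b_o^-$. The set $S=\{i:r_i>b_i^-\}$ is nonempty because $\sum_ib_i^-\le1$. Let $a\ge0$ be a sweep of $o$ onto $S$, and put $r'=r+t(e_o-a)$. For small $t\in(0,b_o^--r_o]$ we have $r'\in\Delta^n$ and $V(r')<V(r)$. Almost surely, Proposition 1(ii) applies to $x=r-\xi$ and gives $\|r'-\xi\|\le\|r-\xi\|$. Thus $r'$ is a barycenter, a contradiction.

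If $r_o>b_o^+$, the same argument works with $S=\{i:r_i<b_i^+\}$, $r'=r-t(e_o-a)$ and $x=\xi-r$. Hence $V(r)=0$.

(c)⇒(d). Extend the map $f$ one point at a time by $f(o)=\sum_ka_kf(k)$, where $a\ge0$ is a sweep of $o$ onto the current domain.

(d)⇒(c). Fix $i\in S$, and let $f$ be a 1-Lipschitz extension of the map $S\ni j\mapsto e_j-e_i\in X_S$. Then $e_i+f(o)$ is a sweep of $o$ onto $S$, and Proposition 1(iii) applies. ∎

## 3 Algorithm and diameter bound

### 3.1 Testing the Frostman property

Proposition 1(i) involves exponentially many pairs $(o,S)$, but only linearly many have to be examined.

**Theorem 3.** *Algorithm 1 decides whether $d$ is Frostman by solving at most $2n-2$ linear programs with $O(n)$ variables and constraints. Every block it creates is a module.*

> **Algorithm 1: Test by merging**
>
> **Data:** a metric $d$ on $[n]$.
>
> **Result:** whether $d$ is Frostman.
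>
> 1. Start with the partition of $[n]$ into one-point blocks.
> 2. For each new block $K$, find a non-negative sweep $a^K$ of a point of $K$ onto $[n]\setminus K$. If there is none, return "no".
> 3. Form the Markov chain on blocks with $P(K,K')=\sum_{k\in K'}a^K_k$.
> 4. Merge one closed communicating class into a single block.
> 5. If one block remains, return "yes". Otherwise go to step 2.

*Proof.* Since $P(K,K)=0$, every merge involves at least two blocks. Hence at most $2n-2$ blocks other than $[n]$ occur.

Assume inductively that the current blocks are modules, and let $j$ lie outside the class being merged. By the sweep inequalities, the distance to $j$ is superharmonic on this finite irreducible class, so it is constant there. Thus the new block is a module.

The answer "no" is correct by Proposition 1(i). Suppose that the answer is "yes", but the set $Z$ of minimizers of some $U^\nu$ misses the support of $\nu$. For a block $K\subset Z$, the sweep inequalities give $\sum_ka_k^KU^\nu(k)\le\min U^\nu$. So $a^K$ is supported in $Z$.

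Consequently, if $Z$ is a union of blocks, the chain cannot leave it, and each communicating class lies inside or outside $Z$. Then $Z$ is still a union of blocks after the merge. By induction $Z=[n]$, a contradiction. ∎

### 3.2 Background on Markov chains

Let $P$ be a finite irreducible chain, not necessarily reversible, with stationary distribution $\pi$. For states $x\ne y$, let $T(x,y)$ be the expected duration of a round trip from $x$ to $y$ and back. We use the occupation identity [2, Chapter 2]:
$$\mathbb E\,\#\{\text{transitions }z\to z'\text{ during the round trip}\}=T(x,y)\,\pi_zP(z,z'). \tag{6}$$
Put
$$\mathcal E(f)=\sum_{z,z'}\pi_zP(z,z')\big(f(z)-f(z')\big)^2=2\sum_z\pi_zf(z)\,(f-Pf)(z).$$
Let $f(z)$ be the probability of reaching $y$ before $x$ from $z$. Then $\mathcal E(f)=2\pi_y(1-Pf(y))$. The number of visits to $y$ in a round trip is geometric with mean $1/(1-Pf(y))$, so (6) gives
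$$\mathcal E(f)=2/T(x,y). \tag{7}$$

For a connected graph $G$ with edge set $E$, let $\rho(G)$ be the largest effective resistance between two vertices. Equivalently, it is the least constant such that, for all $f$ and all vertices $x,z$,
$$\big(f(x)-f(z)\big)^2\le\rho(G)\sum_{\{i,j\}\in E}\big(f(i)-f(j)\big)^2. \tag{8}$$

### 3.3 Bound for the diameter

**Theorem 4.** *Let $d$ be Frostman, and let $G$ be a connected graph on $[n]$ with $d\le1$ on its edges. If every open $d$-ball of radius $2$ has at most $B$ points, then*
$$\max_{i,j}d_{ij}\le6+32B^3\rho(G).$$

*Proof.* The chain $P$ in the last round of Algorithm 1 is irreducible and has at least two states. Write $\bar x$ for the block containing $x$. Blocks are modules, so the distance between two different blocks is well defined. Put $d(K,K)=0$. Some edge of $G$ leaves each block, so the whole block is within distance $1$ of one point. Hence every block has at most $B$ points and diameter at most $2$.

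By the sweep inequalities, $d(\cdot,K')$ is superharmonic away from $K'$. Optional stopping gives
$$\Pr{}_K\big[\text{the chain reaches distance}\ge s\text{ from }K'\text{ before hitting }K'\big]\le d(K,K')/s. \tag{9}$$
Let $T_*$ be the largest $T(\bar x,\bar y)$ over edges $\{x,y\}$ with $\bar x\ne\bar y$. We bound long round trips from above and below in terms of $T_*$.

**Upper bound.** We use the standard method of comparing Dirichlet forms along paths [11]. Orient the edges of $G$ arbitrarily. For an edge $(x,y)$ with $\bar x\ne\bar y$, let $A_y$ be the set of blocks at distance less than $2$ from $\bar y$. It has at most $B$ elements.

By (9), the trip from $\bar x$ to $\bar y$ stays in $A_y$ with probability at least $1/2$. On this event its loop-erasure has at most $B$ steps. The Cauchy–Schwarz inequality and (6) give, for every function $f$ on blocks,
$$\frac{(f(\bar x)-f(\bar y))^2}{2B}\le T_*\sum_{K\in A_y}\sum_{K'}\pi_KP(K,K')\big(f(K)-f(K')\big)^2.$$
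A block $K$ lies in $A_y$ for at most $B$ points $y\in K$ and at most $B$ points $y\notin K$. Each $y$ has at most $B$ neighbors. Summing over edges, we obtain
$$\sum_{\{x,y\}\in E}\big(f(\bar x)-f(\bar y)\big)^2\le4B^3T_*\,\mathcal E(f).$$
Together with (7) and (8), this yields
$$T(\bar x,\bar z)\le8B^3\rho(G)\,T_*\qquad\text{whenever }\bar x\ne\bar z. \tag{10}$$

**Lower bound.** Fix an edge $\{x,y\}$ that attains $T_*$, and a point $z$ with $d_{xz}>3$. Then $\bar z\notin\{\bar x,\bar y\}$. Start the chain at $\bar x$ and split its trajectory into independent round trips through $\bar y$. By (9), applied to both legs, a round trip visits $\bar z$ with probability
$$0<q\le\frac1{d_{yz}}+\frac1{d_{xz}}\le\frac2{d_{xz}-1}.$$
By Wald's identity, the first round trip that visits $\bar z$ ends at expected time $T_*/q$. It has ended once the chain has visited $\bar z,\bar x,\bar y,\bar x$ in this order. Hence $T_*/q\le T(\bar x,\bar z)+T_*$, and
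$$T(\bar x,\bar z)\ge\tfrac12(d_{xz}-3)\,T_*.$$
Comparison with (10) gives $d_{xz}\le3+16B^3\rho(G)$ for all $z$. The triangle inequality finishes the proof. ∎

## 4 Pixel grids

### 4.1 Growth of the cost

Let $\omega:[0,\infty)\to[0,\infty)$ be increasing, concave and unbounded, with $\omega(0)=0$. Call $\omega$ *attainable in dimension $D$* if, for every $L\ge2$, some cost on $[L]^D$ preserves positivity and satisfies
$$C_{xy}\le1\ \text{ when }|x-y|=1,\qquad C_{xy}\ge\omega(|x-y|)\ \text{ for all }x,y.$$
The cost may depend on $L$. It need not be a metric or translation invariant.

**Theorem 5.**

(i) *In dimension one, $\omega(t)=t$ is attainable.*

(ii) *In dimension two, $\kappa\log(1+t)$ is attainable for some $\kappa>0$, and every attainable $\omega$ is $O(\log t)$ as $t\to\infty$.*

(iii) *In dimension $D\ge3$, no $\omega$ is attainable.*

*Remark 4.* The cost constructed for (ii) is twice the effective resistance of $\mathbb Z^2$. By Theorem 2(b), under this cost every population of images has a barycenter in which each pixel lies between its smallest and largest values in the data.

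*Proof.* Suppose that $\omega$ is attainable. By Theorem 1 the path metrics are Frostman. Since $\omega$ is increasing and subadditive, they satisfy $d_{xy}\ge\omega(|x-y|)$. So Theorem 4 applies to the grid graph with $B$ independent of $L$, and
$$\omega(L-1)\le6+32B^3\rho([L]^D).$$
The resistance $\rho([L]^D)$ is $O(\log L)$ for $D=2$ and $O(1)$ for $D\ge3$. These bounds are classical for discrete tori [11, Chapter 10], and they pass to boxes by reflecting the function in (8). This proves (iii) and the upper bound in (ii).

Part (i) follows from Theorem 2, because the distance on the line is Frostman.

For the construction in (ii), let $\mathfrak a$ be the potential kernel of simple random walk on $\mathbb Z^2$ [12, Chapter III]. It is even, vanishes at $0$, is positive and harmonic elsewhere, and equals $1$ at the unit vectors. Moreover,
$$\mathfrak a(x)=\tfrac2\pi\log|x|+O(1),\qquad \mathfrak a(x)+\mathfrak a(y)-\mathfrak a(x-y)\ge0 .$$
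The last expression is the Green function of the walk killed at $0$. Thus $d_{xy}=\mathfrak a(x-y)$ is a metric with $d_{xy}\ge\kappa\log(1+|x-y|)$.

For finitely supported $\nu$, the function $U^\nu$ on $\mathbb Z^2$ tends to infinity and is harmonic off the support of $\nu$. Its set of minimizers is finite and nonempty. If this set missed the support, it would contain all neighbors of its points, which is impossible. So $d$ is Frostman on every box, and Theorem 2 applies. ∎

### 4.2 Powers of the Euclidean distance

From now on the ground set is $Q=\{-R,\dots,R\}^2$, with side $L=2R+1$ and $n=L^2$ pixels. We first show that even heavy padding does not restore positivity. The construction adapts the four-rectangle example of [7, Example 5.3], with the rectangles subtracted from a constant background.

**Proposition 3.** *Let $R\ge2$ and $C_{xy}=|x-y|^p$ with $p\ge1$. For each of the four unit vectors $u\in\mathbb Z^2$, let $c_u$ equal $1-1/R$ at the pixels $u,2u,\dots,Ru$ and $1$ elsewhere. Up to the common normalization, the only barycenter of these four equally weighted images is $r^0=\mathbf 1-e_0$.*

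*Proof.* We obtain $c_u$ from $r^0$ by moving mass $1-(t-1)/R$ from $tu$ to $(t-1)u$, for $t=1,\dots,R$. The dual pair $(\langle u,\cdot\rangle,-\langle u,\cdot\rangle)$ is feasible and tight on this plan. The four linear functions sum to zero, so $r^0$ is a barycenter by (1).

For any barycenter $r$, equality holds in (1) for each $u$. Hence an optimal plan from $r$ to $c_u$ moves mass only in direction $-u$. On a row that misses the origin, $r$ is therefore turned into the constant $1$ both by leftward moves and by rightward moves. Comparing first moments shows that nothing moves, so $r=1$ on that row. The same holds for columns. Thus $r=1$ off the origin, and the total mass forces $r_0=0$. ∎

For the quadratic cost, almost all pixels can be empty.

**Theorem 6.** *Let $R\ge3$ and $C_{xy}=|x-y|^2$.*

(i) *Every barycenter of a positive population has at least $\sqrt n-1$ nonzero pixels.*

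(ii) *There is a finite population with $\xi\ge n^{-3/2}\mathbf 1/13$ all of whose barycenters have at most $13\sqrt n$ nonzero pixels.*

*Proof.* (i) Let $r$ be a barycenter, and choose optimal plans from $r$ to $\xi$ measurably. Fix a pixel $x$ with $r_x>0$. Let $y_\xi$ be any measurable choice of a *destination* of $x$, that is, a pixel receiving mass from $x$.

We claim that $\langle u,\mathbb Ey_\xi-x\rangle\le1/2$ for every unit vector $u\in\mathbb Z^2$. This is clear if $x+u\notin Q$. Otherwise, reroute part of the shipment $x\to y_\xi$ so that it starts at $x+u$. This shows that the derivative of $\mathcal W(\cdot,\xi)$ at $r$ in direction $e_{x+u}-e_x$ is at most $1-2\langle u,y_\xi-x\rangle$. The difference quotients are bounded, so dominated convergence and the optimality of $r$ give the claim.

Let $\ell_1,\ell_2$ be the coordinate widths of the set of destinations of $x$. Choosing extreme destinations in the claim gives $\mathbb E\ell_i\le1$. The number of destinations is at most
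$$(\ell_1+1)(\ell_2+1)\le1+\ell_1+L\ell_2,$$
so its mean is at most $L+2$. Since $\xi>0$, every pixel is a destination of some $x$. Hence $r$ has at least $L^2/(L+2)>L-2$ nonzero pixels.

(ii) Let $S$ consist of the diagonal and a frame of width three:
$$S=\{x\in Q:\ x_1=x_2\ \text{ or }\ \|x\|_\infty\ge R-2\}.$$
It has at most $13L$ pixels. Let $r^0$ be uniform on $S$. The polynomial
$$\psi(x)=(x_1-x_2)^2\prod_{i=1}^2\prod_{j=0}^2\big((R-j)^2-x_i^2\big)$$
has degree $14$, vanishes on $S$, and is positive on $Q\setminus S$. We construct a population whose mean dual variable is a positive multiple of $\psi$ plus a constant.

**Admissible functions.** For $\varphi:Q\to\mathbb R$, say that $x$ *serves* $y$ if $x$ maximizes $\langle\cdot,y\rangle-\varphi$ over $Q$. Call $\varphi$ *admissible* if every $x\in S$ serves some $y\in Q$, and every $y\in Q$ is served by some $x\in S$.

In that case, spread the mass $r^0_x$ evenly over the pixels served by $x$. This produces a measure $c_\varphi\ge\mathbf 1/(13L^3)$. The pair
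$$\lambda(x)=|x|^2-2\varphi(x),\qquad\mu(y)=\min_{x\in Q}\big(|x-y|^2-\lambda(x)\big) \tag{11}$$
is feasible and tight on this plan. We use two admissible families.

* *Cones* $R\|x-(s,s)\|_1$, for integers $|s|<R$. The apex serves every $y$, and every $x$ serves a corner of $Q$.
* *Hinges* $(\langle u,x\rangle-s)_+$, for $s\in\mathbb Z$ and $u\in\mathbb Z^2$ with $0<\|u\|_\infty\le3$. Every $x$ serves $0$ or $u$. Put $v=(-u_2,u_1)$. The function $\langle\cdot,y\rangle-\varphi$ is affine on each progression $(x+\mathbb Zv)\cap Q$, so it is maximized at an endpoint of such a progression. All these endpoints lie in the frame.

The zero function on $Q$ is a hinge with large $s$.

**Two representations.** The function $\frac12\sum_{|s|<R}|t-s|$ is even and has second difference $1$ at all integers $|t|<R$. Therefore, on $Q$,
$$\tfrac12|x|^2=\text{const}+\frac1{2R}\sum_{|s|<R}R\|x-(s,s)\|_1. \tag{12}$$
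This is a combination of cones with total weight $1-\frac1{2R}$.

Next, let $u$ range over the sixteen pairwise non-parallel vectors
$$(1,0),\ (0,1),\ (1,\pm1),\ (1,\pm2),\ (2,\pm1),\ (1,\pm3),\ (3,\pm1),\ (2,\pm3),\ (3,\pm2).$$
They satisfy $\sum_u\langle u,x\rangle^2=59|x|^2$. By the Vandermonde determinant, the powers $\langle u,x\rangle^j$ span the homogeneous polynomials of degree $j$ for each $j\le15$. So $\psi(x)=\sum_u\psi_u(\langle u,x\rangle)$ for some univariate polynomials $\psi_u$.

For small $\varepsilon>0$, every function $t^2/118-\varepsilon\psi_u(t)$ is convex on $[-6R,6R]$. At the integers of this interval it is a constant plus a non-negative combination of functions $(\pm t-s)_+$. Summing over $u$ gives, on $Q$,
$$\tfrac12|x|^2-\varepsilon\psi(x)=\text{const}+\text{a finite non-negative combination of hinges}. \tag{13}$$

**The population.** Add $1-\theta$ times (12) to $\theta$ times (13). For small $\theta>0$ the total weight is at most one, and we give the remaining weight to the zero function. This defines a random admissible $\varphi$ with
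$$\mathbb E\varphi(x)=\tfrac12|x|^2-\theta\varepsilon\psi(x)+\text{const}.$$
For $\xi=c_\varphi$, relations (1) and (11) give $F(r)-F(r^0)\ge2\theta\varepsilon\langle\psi,r\rangle$. Thus every barycenter is supported in $S$. ∎

## 5 Conclusion

Whether positive data always have a positive barycenter depends on the cost. For metrics, this property is equivalent to Frostman's principle and to the preservation of all coordinate-wise bounds, and it can be tested in polynomial time. On planar grids the fastest growth compatible with it is logarithmic, and effective resistance attains this rate. Under the quadratic cost, a barycenter of positive images can occupy only $\Theta(\sqrt n)$ pixels.

For non-metric costs we have proved only a necessary condition, and Remark 2 shows that it is not sufficient. An exact criterion for such costs, and the complexity of testing it, remain open.
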